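# SENSITIVE DISCOUNT OPTIMALITY VIA A SINGLE LINEAR PROGRAM FOR MULTICHAIN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Avrachenkov and Altman compute an $n$-discount optimal policy of a completely ergodic Markov decision process from $n+2$ nested pairs of linear programs. We show that one explicit linear program suffices for every finite model, whatever its chain structure. Its coefficients are the original data, with no discount factor and no large weights. Its optimal solutions yield exactly the stationary $n$-discount optimal policies, and it has $n+3$ inequalities per action. With $N\ge n+3$ states, this number is minimal among formulations that test each action separately by functions from a fixed finite-dimensional space of analytic functions. For unichain models with $M$ state-action pairs and a known bound on the deviation matrices, we also give an exact randomized algorithm. It passes through all orders, up to Blackwell optimality, with at most $N\ln(M/N)$ expected changes of action.

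**Key Words:** Markov decision processes, sensitive discount optimality, Blackwell optimality, multichain models, linear programming.

## 1. INTRODUCTION

We study a Markov decision process (MDP) with states $S=\{1,\dots,N\}$, finite action sets $A(i)$, transition probabilities $p_{iaj}$ and real rewards $r_{ia}$. Put $M=\sum_i|A(i)|$. The standard facts recalled in this section can be found in [18].

A stationary policy $\pi$ takes action $a$ in state $i$ with probability $\pi_{ia}$. Deterministic policies are written as functions $f$. Let $P(\pi)$ and $r(\pi)$ be the transition matrix and the reward vector of $\pi$. For an interest rate $\rho>0$, the matrix $R(\pi)=((1+\rho)I-P(\pi))^{-1}$ is nonnegative and has row sums $1/\rho$. For small $\rho$,

$$R(\pi)=\rho^{-1}P^*(\pi)+\sum_{k\ge0}(-\rho)^kH(\pi)^{k+1}. \tag{1}$$

Here $P^*$ is the ergodic projection, whose columns vanish at transient states, and $H$ is the deviation matrix. They satisfy

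$$P^*P=PP^*=P^*,\qquad HP^*=0,\qquad H(I-P)=I-P^*. \tag{2}$$

The expected reward with discount factor $\lambda=1/(1+\rho)$, multiplied by $1-\lambda$, equals

$$u(\pi):=\rho R(\pi)r(\pi)=\sum_{k\ge0}\rho^k y_{k-1}(\pi).$$

Thus $y_{-1}$ is the average reward and $y_0$ is the bias. Vector inequalities are componentwise, and a scalar added to a vector is added to every component. Estimates $O(\rho^k)$ refer to $\rho\downarrow0$.

**Definition 1.1** *A stationary policy is $(-1)$-discount optimal, or average optimal, if it maximizes $y_{-1}$ in every state. For $n\ge0$, it is $n$-discount optimal if it is $(n-1)$-discount optimal and maximizes $y_n$ in every state among such policies. The case $n=0$ is bias optimality.*

**Definition 1.2** *A stationary policy is Blackwell optimal if it maximizes $u$ in every state for all sufficiently small $\rho>0$.*

A deterministic Blackwell optimal policy $f_*$ exists [5]. Write $u_*=u(f_*)$ and $y_k^*=y_k(f_*)$. Since $u_*\ge u(\pi)$ for small $\rho$, induction on $n$ gives

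$$\pi\text{ is $n$-discount optimal}\iff u_*-u(\pi)=O(\rho^{n+2}). \tag{3}$$

By the discounted optimality equation, the slacks

$$\sigma_{ia}:=(1+\rho)u_{*i}-\sum_jp_{iaj}u_{*j}-\rho r_{ia}=\sum_{k\ge0}\sigma^k_{ia}\rho^k \tag{4}$$

are nonnegative for small $\rho>0$ and vanish for $a=f_*(i)$. With $\sigma(\pi)_i=\sum_a\pi_{ia}\sigma_{ia}$, we have

$$u_*-u(\pi)=R(\pi)\sigma(\pi). \tag{5}$$

The hierarchy of criteria is finite, as Veinott showed [20]. We need this fact in the following form.

**Theorem 1.1** *If $\sigma_{ia}=O(\rho^{N+1})$, then $\sigma_{ia}\equiv0$. Every $(N-1)$-discount optimal policy is Blackwell optimal.*

PROOF: The polynomial $\chi(\rho)=\det((1+\rho)I-P(f_*))$ has degree $N$ and vanishes at zero. By Cramer's rule, $\chi\sigma_{ia}/\rho$ is a polynomial of degree at most $N$. If $\sigma_{ia}=O(\rho^{N+1})$, this polynomial is $O(\rho^{N+1})$ and hence zero. If $\pi$ is $(N-1)$-discount optimal, then $\sigma(\pi)=O(\rho^{N+1})$ by (3) and (5). The slacks are nonnegative, so $\sigma_{ia}\equiv0$ whenever $\pi_{ia}>0$. Therefore $u(\pi)=u_*$. □

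Hordijk and Kallenberg [13] solved the multichain average reward problem by one linear program. For finer criteria, the classical methods use a sequence of programs, each built from the solution of its predecessor. Denardo [7] and Kallenberg [14] treated bias optimality in this way. Avrachenkov and Altman [3, Theorem 4.1] reached every order $n$ for *completely ergodic* models, in which every policy induces an irreducible chain. They left the multichain case open. O'Sullivan and Veinott [17] settled it in polynomial time, using three linear programming subproblems for each increase of $n$ by one.

There are two established ways of avoiding such a sequence. One can work over a field of rational functions [12]. For rational data, one can instead solve a discounted problem with a discount factor extremely close to one, chosen according to the bit length of the input [9, 8, 2].

As to arithmetic cost, general linear programming has recently been shown to be strongly polynomial [16], with exponent 50 in [15]. Together with [17], this already gives a polynomial operation count for Blackwell optimality. Much smaller exponents are known when a discount factor or a return time may enter the bound [21, 1, 10]. In particular, Graur, Sidford and Tu [10] solve one discounted problem exactly in $N^2M+N^{3.5}$ expected operations, up to factors polylogarithmic in $M$ and $1/(1-\lambda)$.

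We obtain three results.

* **One program replaces the sequences of [3, 17]** (Theorem 4.1). It applies to every finite MDP with real data. Its coefficients are $0$, $\pm1$, $\pm r_{ia}$ and $\delta_{ij}-p_{iaj}$. It gives all stationary $n$-discount optimal policies and the vectors $y^*_{-1},\dots,y^*_n$.
* **Its $n+3$ inequalities per action cannot be reduced** when $n\le N-3$, within the class of formulations in Definition 5.1 (Theorem 5.1).
* **For unichain models, all $N$ levels together can be solved within the bound that [10] gives for one discounted problem**, up to logarithmic factors (Theorem 6.1). A known bound on the deviation matrices takes the place of $1/(1-\lambda)$. Applying such a bound level by level would cost an extra factor $N$.

Section 2 recalls the average reward programs, and Section 3 introduces the construction in the case of bias optimality. The general theorem is proved in Section 4 and the lower bound in Section 5. Section 6 contains the algorithm.

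## 2. THE AVERAGE OPTIMALITY

With unit weights on the states, the primal program of [13] minimizes $\sum_jz^0_j$ subject to

$$\sum_j(\delta_{ij}-p_{iaj})z^0_j\ge0,\qquad z^0_i+\sum_j(\delta_{ij}-p_{iaj})z^1_j\ge r_{ia} \tag{6}$$

for all $i$ and $a$. The dual program maximizes $\sum_{i,a}r_{ia}x^0_{ia}$ subject to

$$\sum_{i,a}(\delta_{ij}-p_{iaj})x^0_{ia}=0,\qquad \sum_ax^0_{ja}+\sum_{i,a}(\delta_{ij}-p_{iaj})x^1_{ia}=1,\qquad x^0,x^1\ge0 \tag{7}$$

for all $j$.

We shall read policies off a solution by the usual rule [13, 14]. Given $x$ satisfying (7), let $S_x=\{i:\sum_ax^0_{ia}>0\}$ and put

$$\pi^x_{ia}=\begin{cases}x^0_{ia}\big/\sum_bx^0_{ib},& i\in S_x,\\[2pt] x^1_{ia}\big/\sum_bx^1_{ib},& i\notin S_x.\end{cases} \tag{8}$$

The second denominator is at least one by (7). Call a stationary policy $\pi$ *compatible with $x$* if it uses only actions used by $\pi^x$, and $S_x$ can be reached from every state under $\pi$. The next proposition is standard in substance.

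**Proposition 2.1** *Let $x$ satisfy (7). Then,*

*(i) $\pi^x$ is compatible with $x$, and a compatible deterministic policy can be found by a graph search;*

*(ii) all recurrent states of a compatible policy lie in $S_x$.*

PROOF: Let $C$ be the set of states from which $\pi^x$ cannot reach $S_x$. It is disjoint from $S_x$, and no action with $i\in C$ and $x^1_{ia}>0$ can leave it. Summing the second equation of (7) over $j\in C$ gives

$$|C|=\sum_{j\in C}\sum_ax^1_{ja}-\sum_{i,a}x^1_{ia}\sum_{j\in C}p_{iaj}\le0.$$

Hence $\pi^x$ is compatible. To obtain a deterministic policy, choose in each state outside $S_x$ an action of $\pi^x$ that begins a shortest path to $S_x$. In $S_x$, choose any action of $\pi^x$.

By the first equation of (7), no action with $x^0_{ia}>0$ can leave $S_x$. Under a compatible policy, $S_x$ is therefore closed and reachable from every state. This proves (ii). □

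## 3. THE BIAS OPTIMALITY

The average reward programs can be derived from the discounted ones by matching powers of $\rho$, see [4]. One would like to match a further power. The obstacle is that the next coefficient of a slack need be nonnegative only when the earlier ones vanish. This is why nested methods truncate the action sets between programs.

At the first order, the obstacle is removed by adding a large multiple of the average reward to the bias [18, Proposition 9.1.1]. We extend this device in two ways. The multiple becomes a variable, and the primal and dual constraints share it. Its effect then cancels in the duality gap.

For bias optimality, introduce a scalar variable $\mu$ and vectors $z^2$, $x^2$. The program is

$$\min\ \sum_jz^1_j-\sum_{i,a}r_{ia}x^1_{ia}$$

subject to (6), (7) and

$$z^1_i+\sum_j(\delta_{ij}-p_{iaj})z^2_j\ge\mu r_{ia}, \tag{9}$$

$$\sum_ax^1_{ja}+\sum_{i,a}(\delta_{ij}-p_{iaj})x^2_{ia}=\mu,\qquad x^2\ge0,\qquad \sum_jz^0_j=\sum_{i,a}r_{ia}x^0_{ia}.$$

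**Theorem 3.1** *For every finite MDP, this program has optimal value zero. At every optimal solution, $\pi^x$ is bias optimal, $y^*_{-1}=z^0$ and $y^*_0=z^1-\mu z^0$.*

PROOF: This is the case $n=0$ of Theorem 4.1 below. □

**Remark 3.1** No constant value of $\mu$ works for all models. In state 1, allow the choice between staying with reward 1 and moving to state 2 with reward $2-\varepsilon$, where $\varepsilon>0$. Let state 2 return to state 1 with reward 0. Then $y^*_{-1}=(1,1)$ and $y^*_0=(0,-1)$, so an optimal solution has $z^1=(\mu,\mu-1)$. Adding the inequalities (9) for the two moves gives $\mu\ge1/\varepsilon$.

## 4. THE N-DISCOUNT OPTIMALITY

Fix $n\ge-1$ and put $d=n+2$. The variables are vectors $z^k\in\mathbb R^N$ and $x^k\in\mathbb R^M$ for $0\le k\le d$, and scalars $\mu_1,\dots,\mu_{d-1}$. We use the conventions $\mu_0=1$, $\mu_{-1}=0$, $z^{-1}=0$, $x^{-1}=0$, and the abbreviation

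$$G_k=\sum_jz^k_j-\sum_{i,a}r_{ia}x^k_{ia}.$$

The program $\mathrm{LP}(n)$ is

$$\min\ G_{d-1}$$

subject to

$$s^k_{ia}:=z^{k-1}_i+\sum_j(\delta_{ij}-p_{iaj})z^k_j-\mu_{k-1}r_{ia}\ge0,\qquad i\in S,\ a\in A(i),\ 0\le k\le d, \tag{10}$$

$$\sum_ax^{k-1}_{ja}+\sum_{i,a}(\delta_{ij}-p_{iaj})x^k_{ia}=\mu_{k-1},\quad x^k\ge0,\qquad j\in S,\ 0\le k\le d, \tag{11}$$

$$G_k=0,\qquad 0\le k\le d-2. \tag{12}$$

For $n=-1$ it splits into the two programs of Section 2. For every $n$, the constraints (11) include (7), so $\pi^x$ is defined.

The first lemma turns lexicographic inequalities into ordinary ones.

**Lemma 4.1** *Consider finitely many convergent power series $\varphi(\rho)$, each nonnegative for small $\rho>0$. For all sufficiently large $K$, the coefficients of $\rho^0,\dots,\rho^d$ in every $\varphi(\rho)/(1-K\rho)$ are nonnegative.*

PROOF: The coefficient of $\rho^k$ is $\sum_{l\le k}\varphi_lK^{k-l}$. Either this polynomial in $K$ is zero, or its leading coefficient is the first nonzero coefficient of $\varphi$, which is positive. □

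To a feasible solution we associate the polynomials $z=\sum_{k=0}^d z^k\rho^k$, $x=\sum_{k=0}^d x^k\rho^k$, $\mu=\sum_{k=0}^{d-1}\mu_k\rho^k$ and

$$s_{ia}:=(1+\rho)z_i-\sum_jp_{iaj}z_j-\rho\mu r_{ia}=\sum_{k=0}^ds^k_{ia}\rho^k+O(\rho^{d+1}). \tag{13}$$

The second lemma is a form of complementary slackness.

**Lemma 4.2** *Every feasible solution has $G_{d-1}\ge0$. If $G_{d-1}=0$, then $x^k_{ia}s^l_{ia}=0$ whenever $k+l\le d$.*

PROOF: The equations (11) say that

$$\sum_{i,a}\big((1+\rho)\delta_{ij}-p_{iaj}\big)x_{ia}=\rho\mu+O(\rho^{d+1}).$$

Multiply by $z_j$ and sum over $j$. By (13) and (12),

$$\sum_{i,a}x_{ia}s_{ia}=\rho\mu\Big(\sum_jz_j-\sum_{i,a}r_{ia}x_{ia}\Big)+O(\rho^{d+1})=G_{d-1}\rho^d+O(\rho^{d+1}).$$

Adding the coefficients of $\rho^0,\dots,\rho^d$, we get

$$G_{d-1}=\sum_{k+l\le d}\ \sum_{i,a}x^k_{ia}s^l_{ia}.$$

Every term on the right is nonnegative. □

We can now prove the main result.

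**Theorem 4.1** *For every finite MDP and every $n\ge-1$, the program $\mathrm{LP}(n)$ has optimal value zero. Moreover,*

*(i) every stationary $n$-discount optimal policy equals $\pi^x$ for some optimal solution;*

*(ii) for every optimal solution, all policies compatible with $x$ are $n$-discount optimal, including $\pi^x$ and the deterministic policy of Proposition 2.1;*

*(iii) every optimal solution determines $y^*_{-1},\dots,y^*_n$ through*

$$y^*_{k-1}=z^k-\sum_{l=1}^k\mu_l\,y^*_{k-1-l},\qquad 0\le k\le n+1.$$

*In particular, the policies $\pi^x$ given by the optimal solutions of $\mathrm{LP}(N-1)$ are exactly the stationary Blackwell optimal policies.*

PROOF: We begin with (i). Let $\pi$ be $n$-discount optimal, and put

$$X_{ia}=\pi_{ia}\,\rho\sum_j[R(\pi)]_{ji}.$$

By (1), these are power series in $\rho$. They are nonnegative for small $\rho>0$ and satisfy

$$\sum_{i,a}\big((1+\rho)\delta_{ij}-p_{iaj}\big)X_{ia}=\rho,\qquad \sum_{i,a}r_{ia}X_{ia}=\sum_ju_j(\pi). \tag{14}$$

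Choose $K$ by Lemma 4.1 for all the series $X_{ia}$ and $\sigma_{ia}$. Let $z^k$, $x^k$ and $\mu_k$ be the coefficients of $\rho^k$ in

$$\frac{u_*}{1-K\rho},\qquad \frac{X}{1-K\rho},\qquad \frac1{1-K\rho},$$

respectively. By (4), $s^k_{ia}$ is the coefficient of $\rho^k$ in $\sigma_{ia}/(1-K\rho)$, so (10) holds. The first identity in (14) and the choice of $K$ give (11). By the second identity, $G_k$ is the coefficient of $\rho^k$ in

$$\frac1{1-K\rho}\sum_j\big(u_{*j}-u_j(\pi)\big).$$

This series is $O(\rho^d)$ by (3). Hence $G_0=\dots=G_{d-1}=0$, and the solution is optimal by Lemma 4.2. Each $x^k_{ia}$ equals $\pi_{ia}$ times a number independent of $a$, so $\pi^x=\pi$. Taking $\pi=f_*$ shows that the optimal value is always zero.

Next take any optimal solution. For every stationary $\pi$, put $s(\pi)_i=\sum_a\pi_{ia}s_{ia}$. Then (13) gives

$$z-\mu u(\pi)=R(\pi)s(\pi). \tag{15}$$

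Let $\pi$ be compatible with $x$. Its actions have $x^0_{ia}>0$ in $S_x$ and $x^1_{ia}>0$ outside $S_x$. Lemma 4.2 therefore yields

$$s(\pi)_i=O(\rho^{d+1})\quad(i\in S_x),\qquad s(\pi)_i=O(\rho^d)\quad(i\notin S_x).$$

By Proposition 2.1, the columns of $P^*(\pi)$ vanish outside $S_x$. Thus $P^*(\pi)s(\pi)=O(\rho^{d+1})$, and (1) and (15) imply

$$z-\mu u(\pi)=O(\rho^d). \tag{16}$$

On the other hand, (10) and (13) give $s(f_*)\ge-C\rho^{d+1}$ for some constant $C$ and all small $\rho>0$. Since $R(f_*)$ is nonnegative with row sums $1/\rho$, equation (15) gives

$$z-\mu u_*\ge-C\rho^d. \tag{17}$$

Subtract (17) from (16) and use $\mu(0)=1$. For some constant $C'$ and small $\rho>0$,

$$0\le u_*-u(\pi)\le C'\rho^d.$$

By (3), this proves (ii). It also turns (16) into $z=\mu u_*+O(\rho^d)$, and comparing coefficients gives (iii). The last assertion follows from Theorem 1.1. □

**Remark 4.1** At an optimal solution, $s_{ia}=\mu\sigma_{ia}+O(\rho^{d})$. So the first positive number among $s^0_{ia},\dots,s^{n+1}_{ia}$, if there is one, marks the order at which action $a$ fails the optimality equations. In the completely ergodic case, any optimal solution thus displays the truncated action sets $A_0,\dots,A_n$ of [3].

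In that case the inequalities (10) with $k=0$ only say that $z^0$ is constant. Taking $z^0$ to be a scalar leaves $n+2$ inequalities per action, one for each primal program of [3].

## 5. THE MINIMAL NUMBER OF CONSTRAINTS

We now ask whether another formulation could use fewer constraints per action. Identify an action with its data $\alpha=(r,p_1,\dots,p_N)$. Let $F$ be a linear space of real-analytic functions on $\mathbb R^{N+1}$, of finite dimension $D\ge1$. The main example is the space of polynomials of a given maximal degree.

**Definition 5.1** *Functions $\ell_1,\dots,\ell_q\in F$ form a certificate of order $n$ at state $i$ if the following holds. Whenever $A(i)$ is enlarged by an action at which $\ell_1,\dots,\ell_q$ have the same signs $(+,0,-)$ as at some action already in $A(i)$, the vectors $y^*_{-1},\dots,y^*_n$ do not change.*

The functions may depend on the whole MDP in any way. The definition covers every method, with one program or several, whose optimality conditions ask of an unused action only that it pass $q$ sign tests from $F$.

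An optimal solution of $\mathrm{LP}(n)$ gives a certificate consisting of the $n+3$ affine functions in (10). Indeed, if a new action satisfies (10), we set its $x$-variables to zero. The solution stays feasible with value zero, and Theorem 4.1(iii) applies. In the completely ergodic case the function with $k=0$ vanishes at every possible action, so $n+2$ functions suffice.

Both numbers are exact. The proof uses a chain of affine subspaces, as in the lower bound of Grötschel and Henk [11] for describing a polytope by polynomial inequalities.

**Theorem 5.1** *Fix $F$ and $n\ge-1$.*

*(i) If $N\ge n+3$, there is an MDP with $N$ states in which every certificate of order $n$ at state 1 has at least $n+3$ functions.*

*(ii) If $N\ge n+2$, there is a completely ergodic MDP with $N$ states in which every such certificate has at least $n+2$ functions.*

*In both cases one can take $M\le N+(n+2)(n+3)D$.*

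PROOF: We first prove (i). Put $m=N-1$, and make state $N$ absorbing with reward 2. Each state $j=2,\dots,m$ has one action, which pays 0 and leads to $j-1$. State 1 has an action $\alpha_0$ that pays 1 and moves uniformly to $\{1,\dots,m\}$. Let $u$ be the normalized reward of this policy. With $\lambda=1/(1+\rho)$,

$$u_j=\lambda^{j-1}u_1\quad(j\le m),\qquad u_1=\frac{\rho\lambda}{E},\qquad E=1-\frac1m\sum_{j=1}^m\lambda^j.$$

*A chain of subspaces.* Let $L_0=\{\alpha:\sum_jp_j=1\}$ and $L_1=\{\alpha\in L_0:p_N=0\}$. The slack of $\alpha\in L_1$ at state 1 is

$$\varphi(\alpha)=(1+\rho)u_1-\sum_jp_ju_j-\rho r=\sum_{k\ge1}\varphi_k(\alpha)\rho^k.$$

The functions $\varphi_k$ are affine and vanish at $\alpha_0$. Substitution gives

$$-\frac{E}{\rho}\,\varphi(\alpha)=(r-1)E+\sum_{j=1}^m\Big(p_j-\frac1m\Big)\lambda^j.$$

Suppose that $\varphi_1(\alpha)=\dots=\varphi_m(\alpha)=0$. Since $E=O(\rho)$, the right side is then a polynomial in $\lambda$ of degree at most $m$ with a zero of order at least $m+1$ at $\lambda=1$. So it vanishes identically. Its constant term gives $r=1$, and the other terms give $\alpha=\alpha_0$.

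As $\dim L_1=m$, it follows that $\varphi_1,\dots,\varphi_m$ are affine coordinates on $L_1$. Setting $L_{k+1}=\{\alpha\in L_k:\varphi_k(\alpha)=0\}$ for $1\le k\le m$, we obtain

$$L_0\supset L_1\supset\dots\supset L_{m+1}=\{\alpha_0\},$$

where the dimension drops by one at each step.

*The actions.* For $1\le k\le\min(m,n+3)$, choose a set $U_k$ of $(n+2)D$ points in the nonempty relatively open set

$$\{\alpha\in L_k:\ \varphi_k(\alpha)>0,\ p_1,\dots,p_m>0\}.$$

We require that any member of $F$ with $D$ zeros in $U_k$ vanish on all of $L_k$.

To achieve this, let $D'\le D$ be the dimension of $F$ restricted to $L_k$, and choose the points one at a time. For each set of fewer than $D'$ points already chosen, take a nonzero restricted function vanishing on that set. Choose the next point outside the zeros of these finitely many functions. This is possible because their zero sets are nowhere dense. The evaluations at any $D'$ chosen points are then linearly independent, which gives the requirement.

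If $n+3=m+1$, also put $U_{m+1}=\{\alpha_0\}$. Let $A(1)=\{\alpha_0\}\cup U_1\cup\dots\cup U_{n+3}$. All slacks are nonnegative for small $\rho$, so $u_*=u$.

*Improving actions.* Call a new action improving if adding it changes one of $y^*_{-1},\dots,y^*_n$. Any action with $p_N>0$ is improving, because it raises the average reward at state 1 to 2.

Now let $1\le k\le n+2$, and let $\alpha\in L_k$ satisfy $\varphi_k(\alpha)<0$ and $p_1,\dots,p_m>0$. State 1 is recurrent under the policy $f$ that uses $\alpha$. By (1),

$$u_1(f)-u_1=-[R(f)]_{11}\,\varphi(\alpha)=c\rho^{k-1}+O(\rho^k),\qquad c>0.$$

So $\alpha$ is improving as well. Consequently, for $1\le k\le n+3$, each point of $U_k$ is a limit of improving actions in $L_{k-1}$.

*The count.* Suppose a certificate has $q\le n+2$ functions, and fix $k\in\{1,\dots,n+3\}$. At each point of $U_k$, some $\ell_l$ that is not identically zero on $L_{k-1}$ must vanish. Otherwise all the signs would be constant near that point in $L_{k-1}$, and an improving action would share them.

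By the pigeonhole principle, one such function has $D$ zeros in $U_k$, and so vanishes on $L_k$. When $L_k$ is a single point, this conclusion is immediate. Thus for each $k$ some $\ell_l$ vanishes identically on $L_k$ but not on $L_{k-1}$. Different $k$ need different functions. Hence $q\ge n+3$, a contradiction.

For (ii), take $m=N$, omit the absorbing state, and start the chain at $L_1=\{\alpha:\sum_jp_j=1\}$. Every policy is then irreducible. The same argument for $k=2,\dots,n+3$ gives $n+2$ different functions. □

## 6. THE ALGORITHM FOR COMPUTATION OF BLACKWELL OPTIMAL POLICIES

For an arbitrary finite MDP, it is enough to solve $\mathrm{LP}(N-1)$ and apply Proposition 2.1. In this section we give a direct algorithm with a small operation count, under an assumption that includes the chain structure of [3].

**Assumption 6.1** *Every deterministic policy has one ergodic class, possibly with transient states. An integer $\tau\ge1$ is known such that $\|H(f)\|_\infty\le\tau$ for all deterministic $f$.*

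We count exact arithmetic operations, comparisons and random choices. Let $Z$ be the number of positive transition probabilities, so that $M\le Z\le NM$.

The idea of discarding actions on the basis of approximate solutions goes back, for MDPs, to Ye [21]. Graur, Sidford and Tu [10] combined it with random policies for the discounted problem. Our addition is to keep one random order of the actions through all levels of the hierarchy, so that one count of eliminations covers them all.

For nonempty sets $B(i)\subseteq A(i)$ and rewards $c_{ia}$, define

$$(Tw)_i=\max_{a\in B(i)}\Big\{c_{ia}+\sum_jp_{iaj}w_j\Big\},\qquad \operatorname{sp}(w)=\max_iw_i-\min_iw_i.$$

Each component of $Tw-Tw'$ lies between the least and the greatest component of $w-w'$. In particular, $T$ is nonexpansive for the seminorm $\operatorname{sp}$.

**Lemma 6.1** *Under Assumption 6.1, let $Th_*=h_*+g_*$ for a scalar $g_*$, and let $\operatorname{sp}(Tw-w)\le\eta$. Then,*

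*(i) $\operatorname{sp}(w-h_*)\le16\tau\eta$;*

*(ii) a vector $w'$ with $\operatorname{sp}(Tw'-w')\le\eta/2$ can be computed from $w$ in $O(\tau Z)$ operations.*

PROOF: Put $e=w-h_*$, and shift $w$ by a constant so that $\max e=-\min e=b$. We have

$$Tw-Th_*=e+(Tw-w-g_*).$$

The last bracket is nonpositive where $e$ is greatest and nonnegative where $e$ is least. So all its components have absolute value at most $\eta$.

Let $f^+$ and $f^-$ attain the maxima in $Tw$ and $Th_*$, respectively. Then $e\le P(f^+)e+\eta$ and $-e\le P(f^-)(-e)+\eta$. Let $f$ agree with $f^+$ where $e>0$ and with $f^-$ elsewhere, and write $P=P(f)$. The positive and negative parts of $e$ both satisfy $e^\pm\le Pe^\pm+\eta$. Hence $e^\pm\le P^te^\pm+t\eta$ for all $t\ge0$.

By (2), the average of $P^t$ over $0\le t<4\tau$ is $P^*+H(I-P^{4\tau})/(4\tau)$. Let $\nu$ be the common row of $P^*$. Averaging, and taking the greatest component of $e^\pm$, we obtain

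$$b\le\nu e^\pm+b/4+2\tau\eta.$$

Add the two inequalities and use $\nu e^++\nu e^-\le b$. This gives $b\le8\tau\eta$, which is (i).

For (ii) we use Halpern's iteration, with the estimate of Sabach and Shtern [19]; see also [22] for its use in MDPs. Put

$$w^0=w,\qquad w^{t+1}=\frac{2w^0+(t+1)Tw^t}{t+3},\qquad \omega=\operatorname{sp}(w-h_*).$$

By induction, $\operatorname{sp}(w^t-h_*)\le\omega$, and so $\operatorname{sp}(Tw^t-w^0)\le2\omega$. In particular $\operatorname{sp}(w^1-w^0)\le2\omega/3$. For $t\ge1$,

$$w^{t+1}-w^t=\frac{t+1}{t+3}(Tw^t-Tw^{t-1})+\frac{2}{(t+2)(t+3)}(Tw^{t-1}-w^0).$$

A second induction gives $\operatorname{sp}(w^{t+1}-w^t)\le4\omega/(t+3)$. Since

$$Tw^t-w^t=(w^{t+1}-w^t)+\frac2{t+3}(Tw^t-w^0),$$

we get $\operatorname{sp}(Tw^t-w^t)\le8\omega/(t+3)$. By (i), $t=256\tau$ suffices. Each iteration costs $O(Z)$ operations. □

**Algorithm:**

1. List each $A(i)$ in a uniformly random order. Set $B(i):=A(i)$, $c:=r$ and $k:=1$. At all times, $f(i)$ is the first action of the list that belongs to $B(i)$.

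2. Solve $g+(I-P(f))h=c(f)$ for the scalar $g$ and the vector $h$ with $h_1=0$. Put $\Delta:=\max_i(Th-h)_i-g$. If $\Delta=0$, go to Step 5.

3. Put $\varepsilon:=\Delta/(12\tau(M+1))$ and $\eta:=\varepsilon/(16\tau)$. Find $w$ with $\operatorname{sp}(Tw-w)\le\eta$. For $a\in B(i)$, put $\hat\sigma_{ia}:=(Tw)_i-c_{ia}-\sum_jp_{iaj}w_j$.

4. Choose $\theta\in\{3\varepsilon,6\varepsilon,\dots,3(M+1)\varepsilon\}$ at distance more than $\varepsilon$ from all the numbers $\hat\sigma_{ia}$. Delete from each $B(i)$ the actions with $\hat\sigma_{ia}>\theta$. Return to Step 2.

5. Delete from each $B(i)$ the actions with $c_{ia}+\sum_jp_{iaj}h_j<g+h_i$. If $k=N$, stop. Otherwise set $c_{ia}:=-h_i$, increase $k$ by one and return to Step 2.

We call the part of the run with a given value of $k$ *stage $k$*.

**Theorem 6.1** *Under Assumption 6.1, the algorithm has the following properties.*

*(i) After stage $k$, every stationary policy that uses only actions of the sets $B(i)$ is $(k-2)$-discount optimal. At termination, these policies are exactly the stationary Blackwell optimal policies.*

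*(ii) Over all stages together, the expected number of changes of an action $f(i)$ is at most $N\ln(M/N)$. The same bound holds for the expected number of executions of Steps 3 and 4.*

*(iii) The expected number of operations can be made*

$$O\Big(N\log\frac{2M}{N}\,\big(N^2+\tau Z\log(2M\tau)\big)\Big).$$

*With a different implementation of Step 3, it is $(N^2M+N^{3.5})\log^{O(1)}(2M\tau)$. Neither bound depends on the rewards.*

PROOF: Under Assumption 6.1 the vector $y^*_{-1}$ is constant, so $\sigma^0=0$. We show by induction that two properties hold throughout stage $k$. First, for some $\theta_0\in(0,\infty]$,

$$B(i)=\{a:\ \sigma^1_{ia}=\dots=\sigma^{k-1}_{ia}=0,\ \sigma^k_{ia}\le\theta_0\}. \tag{18}$$

Second, with $h_*=y^*_{k-1}$ and some scalar $g_*$,

$$\sigma^k_{ia}=g_*+h_{*i}-\sum_jp_{iaj}h_{*j}-c_{ia}. \tag{19}$$

Both hold initially, by (4). They imply $Th_*=h_*+g_*$, because $\sigma^k_{ia}\ge0$ on $B(i)$, and $f_*(i)\in B(i)$ has zero slack. Note also that $0\le Th-h-g\le\Delta$ in Step 2.

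*The case $\Delta>0$.* Let $\kappa=\max_i\sigma^k_{if(i)}$. By (19) and Step 2,

$$\sigma^k(f)=g_*-g+(I-P(f))(h_*-h).$$

Multiplying by $P^*(f)$ gives $g_*-g\le\kappa$. Multiplying by $H(f)$ gives $\operatorname{sp}(h_*-h)\le2\tau\kappa$. Therefore

$$Th-h-g=(Th-Th_*)+(h_*-h)+(g_*-g)\le3\tau\kappa,$$

and so $\kappa\ge\Delta/(3\tau)$.

By Lemma 6.1(i), $|\hat\sigma_{ia}-\sigma^k_{ia}|\le\operatorname{sp}(w-h_*)\le\varepsilon$. The threshold in Step 4 exists, because at most $M$ numbers cannot meet all of $M+1$ disjoint intervals. Step 4 thus deletes exactly the remaining actions with $\sigma^k_{ia}>\theta$, and (18) is preserved. Since $\theta\le\Delta/(4\tau)<\kappa$, it deletes at least one action of $f$. In particular, every stage ends.

*The case $\Delta=0$.* Lemma 6.1(i) shows that $h-h_*$ is constant, and hence $g=g_*$. Step 5 deletes exactly the remaining actions with $\sigma^k_{ia}>0$. By (4),

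$$\sigma^{k+1}_{ia}=[y^*_{k-1}]_i+\sum_j(\delta_{ij}-p_{iaj})[y^*_k]_j.$$

So (18) and (19) hold at the start of the next stage.

After stage $k$, the surviving actions are those with $\sigma_{ia}=O(\rho^{k+1})$. Part (i) now follows from (3), (5) and Theorem 1.1.

*The number of changes.* Rank the actions of $A(i)$ by the lexicographic order of $(\sigma^1_{ia},\dots,\sigma^N_{ia})$, breaking ties in a fixed way. This ranking does not depend on the random lists. All these vectors are lexicographically nonnegative, so $B(i)$ is always an initial segment of the ranking.

It follows that $f(i)$ always has a smaller rank than every action before it in the random list. The $l$-th action of the list has this property with probability $1/l$. Since $f(i)$ only moves forward in the list, its expected number of changes is at most

$$\sum_{l=2}^{|A(i)|}\frac1l\le\ln|A(i)|.$$

By concavity, $\sum_i\ln|A(i)|\le N\ln(M/N)$. Every execution of Step 4 causes a change, and (ii) follows.

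*The cost.* The matrix of Step 2 is $I-P(f)$ with its first column replaced by ones. It is nonsingular for every unichain policy. We invert it once in $O(N^3)$ operations. A change of one action changes one row, so the inverse can be updated in $O(N^2)$ operations.

Apart from these updates and the search for $w$, each pass through Steps 2–5 costs $O(N^2+Z+M\log(2M))$. The expected number of passes is at most $N+N\ln(M/N)$.

To find $w$, start from $h$ and apply Lemma 6.1(ii) repeatedly. Since $\Delta/\eta=192\tau^2(M+1)$, this costs $O(\tau Z\log(2M\tau))$. The first bound in (iii) follows.

For the second bound we use the following result of [6], in the form recalled in [10, Section 1.1]. The optimal values of an MDP with discount factor $\lambda$ can be found, with constant probability, to within $\zeta$ times the largest absolute reward. The cost is $NM+N^{2.5}$ operations, times a factor polylogarithmic in $M$ and $1/((1-\lambda)\zeta)$.

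Let $T'v=T(h+v)-h-g$. This is the operator for the rewards

$$c'_{ia}=c_{ia}+\sum_jp_{iaj}h_j-h_i-g,\qquad a\in B(i),$$

which are at most $\Delta$ and vanish on $f$. Take $1-\lambda=\eta/(64\tau\Delta)$, and let $V=T'(\lambda V)$ be the optimal discounted value. Then $0\le V\le\Delta/(1-\lambda)$. Rewards below $-\Delta/(1-\lambda)$ can therefore be raised to that level without changing $V$.

The vector $e=h_*-h$ has $T'e-e$ constant, and $\operatorname{sp}(e)\le16\tau\Delta$ by Lemma 6.1(i). Nonexpansiveness gives

$$\operatorname{sp}(V-e)\le\operatorname{sp}(\lambda V-e)\le\lambda\operatorname{sp}(V-e)+(1-\lambda)\operatorname{sp}(e).$$

Hence $\operatorname{sp}(V)\le2\operatorname{sp}(e)\le32\tau\Delta$, and

$$\operatorname{sp}\big(T'(\lambda V)-\lambda V\big)=(1-\lambda)\operatorname{sp}(V)\le\eta/2.$$

If $\|\hat V-V\|_\infty\le\eta/8$, then $w=h+\lambda\hat V$ meets the requirement of Step 3. It suffices to take $\zeta=\eta(1-\lambda)/(8\Delta)$, and both $1/\zeta$ and $1/(1-\lambda)$ are polynomial in $M\tau$. We check the requirement directly in $O(Z)$ operations and repeat the call if it fails. Together with (ii), this gives the second bound. □

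**Remark 6.1** Computing the first $N$ Laurent coefficients of one given policy by the usual recursion, and testing every action against them, takes $O(N^3+NZ)$ operations. For bounded $\tau$, the algorithm finds all stationary Blackwell optimal policies within logarithmic factors of that cost.

## 7. CONCLUSIONS

Every sensitive discount criterion for a finite MDP is described by one linear program in the original data, without any assumption on the chain structure. The truncation of action sets is replaced by $n+1$ scalar variables shared between the primal and dual constraints. For $n\le N-3$, the number of inequalities per action is minimal in the sense of Definition 5.1. This lower bound does not cover formulations whose coefficients mix the data of several actions.

For unichain models with a known bound on the deviation matrices, the whole hierarchy can be solved with at most $N\ln(M/N)$ expected changes of action. We have not proved this operation count for multichain models, and that extension remains open.
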